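# Zhukovskii Stability Forces Periodic Solutions in Equilibrium-Free Solid Tori of Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution is Zhukovskii stable if nearby solutions follow it after a reparametrization of time. Existing criteria that derive a periodic solution from this property also assume attractivity. We show that topology can replace attractivity. Consider a continuous semiflow, such as that of a differential equation or of a hybrid system with transversal jumps, on a compact region that has no equilibria and in which every solution is Zhukovskii stable. If the region is a solid torus of any dimension, then it contains a periodic orbit, and every nearby semiflow has one too. The same holds on any connected Euclidean neighborhood retract with first Betti number one whose infinite cyclic cover has finite-dimensional homology and nonzero Euler characteristic. No Poincaré section is assumed. An example shows that having the homology of a circle is not enough. On a neighborhood retract with the real homology of $S^{2k+1}$, $k\ge1$, some limit set is a periodic orbit or a solenoid. On $S^{2k+1}$ itself there are exactly $k+1$ or infinitely many periodic orbits, given the Hilbert–Smith conjecture in that dimension (a theorem for $k=1$, recently announced for all $k$). The proofs rest on a cohomology class that vanishes exactly when one state-dependent change of time makes the whole system incrementally stable.

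## I. Introduction

### A. Motivation

A planar trapping annulus without equilibria contains a periodic orbit. In higher dimensions the annulus becomes a solid torus and the statement fails, because the plugs of Wilson, Schweitzer and Kuperberg [2]–[4] destroy all periodic orbits without creating equilibria. An existence theorem therefore needs a dynamical hypothesis.

Lou, Li and Sanfelice [1] propose Zhukovskii stability as this hypothesis for hybrid systems. Their existence criterion [1, Sec. V-B] also requires that a solution attract its neighbors and that every interval of flow end in a jump. They further show that Zhukovskii stability gives incremental graphical stability when the reparametrizations stay close to the identity [1, Sec. V-A].

This leaves two questions. Does stability alone produce a periodic solution? And when can the reparametrizations, which depend on the pair of solutions, be replaced by a single change of time? We answer the second question for compact regions without equilibria, and use the answer to treat the first.

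### B. Related Work

Stability-based existence criteria use contraction or attraction; see [5]–[7] for differential equations and [1], [8] for hybrid systems. They obtain a periodic orbit as the limit of a solution. Without attractivity, a typical solution need not approach one.

Fuller's theorem [9] needs no stability, but it assumes an angular coordinate that increases along all solutions; see also [10], and [11] for index methods in hybrid systems. Here the angular coordinate is a conclusion.

The closest results concern Riemannian flows, that is, smooth flows on closed manifolds that preserve a transverse Riemannian metric. Carrière [12] proved that their orbit closures are tori. Molino and Sergiescu [13] determined when they can be reparametrized into isometric flows, and Álvarez López [14] expressed the obstruction as a cohomology class. Our class $\kappa$ is a topological counterpart of it. Zhukovskii stability supplies no invariant tensor and no bound on derivatives, and our semiflows may be dissipative or noninvertible, so those proofs do not apply. Topological versions of Riemannian foliations are studied through local groups in [15], [16], under a quasi-analyticity hypothesis that we do not make. We borrow the use of local groups from there.

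### C. Contributions

Throughout, the state space is compact, there are no equilibria, and every solution is Zhukovskii stable.

- Theorem 5.1 gives a periodic orbit, and its persistence, in every solid torus and in a larger class of regions with first Betti number one. Corollary 5.3 is the hybrid version.
- Theorem 5.5 gives a periodic orbit or a solenoid in neighborhood retracts that are real homology spheres of odd dimension at least three. Given the Hilbert–Smith conjecture, it proves the Seifert conjecture for Zhukovskii stable flows on such closed manifolds. Under the same conjecture, it decides which closed manifolds with first Betti number zero carry an aperiodic Zhukovskii stable flow.
- Theorem 4.2 identifies the exact obstruction to incremental stability after a change of time. Example 2.2 shows that it can be nonzero.

### D. Organization and Notation

Section II gives two examples and Section III the definitions. Section IV derives necessary conditions for Zhukovskii stability, and Section V proves the existence theorems. The Appendix states the main results quoted from elsewhere.

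We write $\mathcal T$ for the homeomorphisms of $[0,\infty)$, $\omega(x)$ for the limit set of $x$, $b_1$ for the first Betti number and $\chi$ for the Euler characteristic. ENR means Euclidean neighborhood retract; manifolds with boundary and finite polyhedra are examples. Periodic orbits are nonconstant and, as in [1], need not be isolated.

## II. Motivational Examples

**Example 2.1.** On $S^1\times\{z\in\mathbb C:|z|\le1\}$, with $S^1=\mathbb R/\mathbb Z$, let
$$\dot\theta=1+|z|^2,\qquad \dot z=2\pi i\sqrt2\,(1+|z|^2)z .$$
This is a time change of an isometric flow, so every solution is Zhukovskii stable. No solution attracts its neighbors. The only periodic orbit is $z=0$, and no other solution approaches it. Theorem 5.1 explains why such an orbit has to exist.

**Example 2.2.** This is a noninvertible variant of an example in [12]. The matrix $B=\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$ has the eigenvalue $\lambda=2+\sqrt2$, with an eigenvector $v$ of irrational slope. Let $X$ be the polyhedron $\mathbb T^2\times[0,1]/(x,1)\sim(Bx,0)$. The field $\lambda^{-u}v$ on $\mathbb T^2\times\{u\}$ respects the gluing and defines a flow on $X$.

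Near each fiber, this flow is a time change of a one-parameter subgroup of a $\mathbb T^2$-action, so it is Zhukovskii stable. Every limit set is a two-torus, so there is no periodic orbit. Yet $\det(B-I)=-1$ and $\det B-1=1$, so the Wang sequence shows that $X$ has the integral homology of a circle. The infinite cyclic cover of $X$ has the real homology of $\mathbb T^2$, hence Euler characteristic zero.

## III. Definitions and Basic Properties

### A. Semiflows and Hybrid Systems

**Definition 3.1.** Let $\Phi$ be a continuous semiflow on a metric space $(X,d)$. A map $\tau\in\mathcal T$ is an *$\varepsilon$-matching* from $x$ to $y$ if $d(\Phi_tx,\Phi_{\tau(t)}y)\le\varepsilon$ for all $t\ge0$. The point $x$ is *Zhukovskii stable* (ZS) if, for each $\varepsilon>0$, every $y$ close enough to $x$ admits such a matching. It is *Lyapunov stable* if $\tau$ can always be taken to be the identity.

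**Assumption 3.2.** $X$ is compact, $\Phi$ has no equilibria, and every point is ZS.

Matchings can be inverted and composed. By compactness, the meaning of "close enough" is therefore independent of $x$.

Now consider the hybrid system $\dot x=f(x)$ on $C_0=M\cap C$, $x^+=g(x)$ on $D_0=M\cap D$, where $M\subset\mathbb R^n$ is compact. Item 1) below is the standing assumption of [1], and the stability notion in item 3) is also taken from [1].

**Assumption 3.3.**

1. $C=\{h\ge0\}$ and $D=\{h=0,\ L_fh\le0\}$ with $h\in C^1$. The map $f$ is $C^1$ near $C_0$, $g$ is continuous on $D_0$, $L_fh<0$ on $D_0$, and $g(D_0)\cap D_0=\emptyset$.
2. Maximal solutions are complete, and $f\ne0$ on $C_0$.
3. Every maximal solution $\phi_1$ from $C_0\setminus D_0$ is ZS. That is, for each $\varepsilon>0$, every maximal solution $\phi_2$ starting close enough admits $\tau\in\mathcal T$ with $(\tau(t),j)\in\operatorname{dom}\phi_2$ and $|\phi_1(t,j)-\phi_2(\tau(t),j)|\le\varepsilon$ on $\operatorname{dom}\phi_1$.

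The *suspension* [17] is the compact metrizable space $X$ obtained from $C_0\sqcup(D_0\times[0,1])$ by gluing $(z,0)$ to $z$ and $(z,1)$ to $g(z)$. Its semiflow follows $f$ in $C_0$ and climbs each segment $\{z\}\times[0,1]$ at unit speed. If $D_0=\emptyset$, it is the semiflow of $f$.

**Lemma 3.4.** *Under Assumption 3.3, the suspension satisfies Assumption 3.2.*

*Proof.* Let $T_I:C_0\to[0,\infty]$ be the time needed to reach $D_0$. It is lower semicontinuous because $D_0$ is closed. It is upper semicontinuous because $L_fh<0$ would push nearby solutions out of $C$, so completeness makes them jump. Consecutive jumps are separated by at least $\min T_I\circ g>0$.

Let $x_n\to x$ in $X$. Along a subsequence, $x_n$ converges in $C_0$ or in $D_0\times[0,1]$ to a representative of $x$. By continuity of $T_I$, $g$ and the flow of $f$, the orbits converge uniformly on bounded time intervals. Thus $\Phi$ is continuous. Moreover, for some $t$, the points $\Phi_tx_n$ converge in $C_0$ to $\Phi_tx\in C_0\setminus D_0$. From that time on, use item 3). Its reparametrization maps the $j$th jump time to the $j$th jump time, so it extends to a matching that climbs corresponding segments at equal speed. ∎

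From now on, Assumption 3.2 is in force.

### B. Matchings

A limit of periodic points whose periods tend to zero is an equilibrium. After a linear rescaling of time, we may thus assume that no point has a period in $(0,100]$. For $0<\eta\le1$, set
$$m(\eta)=\min\{d(y,\Phi_sy):y\in X,\ \eta\le s\le100\}>0 .$$

**Lemma 3.5.**

*(a) Let $\alpha,\beta\ge0$ be continuous on an interval on which $d(\Phi_{\alpha(t)}y,\Phi_{\beta(t)}y)<m(\eta)$. Then one of $|\alpha-\beta|<\eta$, $\alpha-\beta>100$, $\beta-\alpha>100$ holds on the whole interval.*

*(b) Given $L,\eta>0$, there is $\varepsilon>0$ such that every $\varepsilon$-matching satisfies $|\tau(t+s)-\tau(t)-s|\le\eta$ for $t\ge0$ and $0\le s\le L$.*

*(c) The map $x\mapsto\omega(x)$ is continuous in the Hausdorff metric, and each $\omega(x)$ is minimal.*

*Proof.* (a) The continuous function $|\alpha-\beta|$ omits $[\eta,100]$.

(b) Both $\Phi_{\tau(t)+s}y$ and $\Phi_{\tau(t+s)}y$ are close to $\Phi_{t+s}x$. Apply (a) in the variable $s$.

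(c) An $\varepsilon$-matching puts the two limit sets within distance $\varepsilon$. Since $\omega$ is continuous and constant on orbits, $\omega(z)=\omega(x)$ for $z\in\omega(x)$. ∎

### C. Phases and Clocks

For a continuous $\vartheta:U\to\mathbb R/\mathbb Z$, let $\Delta_\vartheta(t,x)$ be its real increment along an orbit segment $\Phi_{[0,t]}x\subset U$. Call $\vartheta$ a *phase* if it has a continuous positive derivative $\dot\vartheta$ along orbits. The average
$$\vartheta_T=\vartheta+\frac1T\int_0^T\Delta_\vartheta(s,\cdot)\,ds\quad\text{satisfies}\quad \dot\vartheta_T=\frac{\Delta_\vartheta(T,\cdot)}{T}. \tag{1}$$
It is homotopic to $\vartheta$, and it is a phase wherever $\Delta_\vartheta(T,\cdot)>0$.

For a continuous $c:X\to\mathbb R$, put $I_c(t,x)=\int_0^tc(\Phi_sx)\,ds$. A *clock* is a positive such function. It defines the rescaled semiflow $\Phi^c$ by $\Phi^c_{I_c(t,x)}x=\Phi_tx$.

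Call $c$ *synchronous at $x$* if, for each $\eta>0$, there is $\varepsilon>0$ such that every $\varepsilon$-matching from $x$ to any $y$ satisfies
$$\sup_{t\ge0}|I_c(t,x)-I_c(\tau(t),y)|\le\eta .$$
A set is *saturated* if membership of $x$ depends only on $\omega(x)$.

**Lemma 3.6.**

*(a) If $c=\dot\vartheta$ near $\omega(x)$ for a circle-valued $\vartheta$, then $c$ is synchronous at $x$.*

*(b) A clock $c$ is synchronous at $x$ if and only if $x$ is Lyapunov stable for $\Phi^c$.*

*(c) Let $c'$ and a clock $c$ be synchronous at every point of a saturated open set $O$. There is a locally constant function $\langle c':c\rangle$ on $O$ such that $I_{c'}(\cdot,x)-\langle c':c\rangle(x)\,I_c(\cdot,x)$ is bounded for each $x\in O$.*

*Proof.* (a) Choose $t_0$ after which the orbit of $x$ stays in a compact subset of the open set where $c=\dot\vartheta$. On $[0,t_0]$, use Lemma 3.5(b). After $t_0$, the difference of the two increments of $\vartheta$ is continuous, starts at zero and stays close to an integer. Hence it stays small.

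(b) If $c$ is synchronous, matched points occur at nearly equal rescaled times, which gives Lyapunov stability. Conversely, suppose $x$ is Lyapunov stable for $\Phi^c$. The equation $I_c(\tau_0(t),y)=I_c(t,x)$ defines a matching whose error tends to zero as $y\to x$. By Lemma 3.5(a), every other matching with small error is uniformly close to $\tau_0$.

(c) Put $F(s,x)=I_{c'}(t,x)$, where $I_c(t,x)=s$. Each $z\in O$ has a neighborhood on which $|F(s,\cdot)-F(s,z)|\le1$ for all $s$. The orbit closure of $x$ is compact, connected and contained in $O$. Covering it by $N$ such neighborhoods gives
$$|F(u+s,x)-F(u,x)-F(s,x)|=|F(s,\Phi^c_ux)-F(s,x)|\le2N .$$
A continuous function that is additive up to a bounded error differs from a linear function by a bounded amount. Its slope is the same at all points of each of the neighborhoods above. ∎

## IV. Necessary Conditions for Zhukovskii Stability

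### A. Local Phases

The first step produces a Poincaré section near each limit set. For Riemannian flows this follows from [12]. In our setting it needs a different proof, in which commutativity comes from an ordering, as in Hölder's theorem on ordered groups.

**Proposition 4.1.** *Every minimal set $Y$ has a neighborhood that carries a phase.*

*Proof.* Fix $y_0\in Y$ and write $x(t)=\Phi_ty_0$. The *error* of a homeomorphism $a:[t_0,\infty)\to[t_1,\infty)$ is $\sup_{t\ge t_0}d(x(t),x(a(t)))$. Germs at $+\infty$ of such maps form a group under composition. The function
$$\|a\|=\limsup_{t\to\infty}d(x(t),x(a(t)))$$
on this group is symmetric and subadditive. Put $W(\varepsilon)=\{a:\|a\|<\varepsilon\}$.

Choose $r_0<m(1)$ so that Lemma 3.5(b) holds for $L=2$, $\eta=1$, $\varepsilon=r_0$. A map with error at most $r_0$ then satisfies
$$s/2-1\le a(t+s)-a(t)\le3s/2+3\qquad(s\ge0). \tag{2}$$
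By Lemma 3.5(a), any $a,b\in W(r_0/2)$ eventually satisfy exactly one of $|a-b|<1$, $a-b>100$, $b-a>100$. Write these as $a\sim b$, $a\succ b$, $b\succ a$. Then $\sim$ is an equivalence relation and $\succ$ totally orders its classes.

Both relations are preserved by right multiplication and, by (2), by left multiplication, as long as all germs involved lie in $W(r_0/2)$. Put $r=r_0/100$; all products below meet this condition.

The *lag* of $a$ is $\limsup_{t\to\infty}|a(t)-t|$. We use two facts.

- **(F)** Only finitely many classes contain a germ with lag below a given bound, since inequivalent germs are eventually $100$ apart.
- **(R)** For each $\varepsilon>0$ there is $L$ such that, for all $t_0,s\ge0$, some $b$ defined on $[t_0,\infty)$ has error at most $\varepsilon$ and $b(t_0)\in[s,s+L]$.

Fact (R) follows from stability, because long orbit segments are nearly dense in the minimal set $Y$. Together with Lemma 3.5(a), it shows that every $W(\varepsilon)$ meets infinitely many classes.

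*Step 1: lags are bounded.* Let $a$ have error at most $r_0/4$ on $[t_0,\infty)$, and put $\ell=|a(t_0)-t_0|$. With $L$ from (R) for $\varepsilon=r_0/4$, we claim that
$$|a(t)-t|\le3\ell+2L+10\qquad(t\ge t_0). \tag{3}$$
By Lemma 3.5(a), and after inverting $a$ if necessary, we may assume $a(t)>t$ throughout. Use (R) to choose $b_0,b_1,\dots$ with
$$3\ell/2+4\le b_{n+1}(t_0)-b_n(t_0)\le3\ell/2+4+L .$$
By (2), $b_{n+1}-b_n\circ a\ge1$ at $t_0$. By Lemma 3.5(a), this difference stays positive. Hence
$$b_{n+1}(t)-b_n(t)\ge(a(t)-t)/2-1 .$$
For fixed $t$, (2) also gives $b_n(t)\le n(3\ell/2+4+L)+O(1)$. Summing and letting $n\to\infty$ proves (3).

*Step 2: finite generation.* Let $0<\varepsilon\le r$. There is a finite set $F_\varepsilon\subset W(2\varepsilon)$ such that each $a\in W(\varepsilon)$ ends a chain $\mathrm{id}=b_0,\dots,b_n=a$ in $W(\varepsilon)$ with $b_{i+1}\sim f_ib_i$ and $f_i\in F_\varepsilon$.

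Indeed, represent $a$ on some $[t_0,\infty)$ with error less than $\varepsilon$. By (R), choose the $b_i$ so that $b_i(t_0)$ moves from $t_0$ to $a(t_0)$ in steps bounded in terms of $\varepsilon$. By (3) and (F), the maps $b_{i+1}b_i^{-1}$ lie in finitely many classes.

Choosing instead a single $b\in W(\varepsilon)$ with $b(t_0)$ near $a(t_0)$ gives a second statement:

- **(C)** There is a finite set $F'\subset W(2r)$, depending on $\varepsilon$, such that every $a\in W(r)$ is equivalent to $fb$ for some $f\in F'$ and $b\in W(\varepsilon)$.

*Step 3: commutativity.* Fix $a\in W(2r)$, with lag $\Lambda<\infty$. Let $N$ exceed the number of classes containing a germ of lag at most $3\Lambda/2+3$, and let $b\in W(r/N)$. For $0\le n\le N$, we have $b^n\in W(r)$. So (2) bounds the lag of $a_n=b^nab^{-n}$ by $3\Lambda/2+3$.

If $a_1\not\sim a_0$, then $a_0,\dots,a_N$ are strictly monotone, because conjugation preserves $\succ$. This contradicts the choice of $N$. Hence $ab\sim ba$.

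Apply this to each $a\in F_r$, and induct along the chains of Step 2. We obtain $r_1\in(0,r]$ such that any two elements of $W(r_1)$ commute modulo $\sim$. Their classes will be written additively.

*Step 4: an integer-valued homomorphism.* We claim that, for some $r_2>0$, there is a function $\theta$ from the classes of $W(r_2)$ to $\mathbb Z$ with two properties. It satisfies $\theta(u+v)=\theta(u)+\theta(v)$ whenever all three values are defined, and it is unbounded on every $W(\varepsilon)$.

Let $|u|$ be the infimum of $\|a\|$ over a class $u$. Then $|u-v|$ is a pseudometric on the classes of $W(r_1)$, totally bounded by (C). Addition is uniformly continuous, since
$$|(u+v)-(u'+v')|\le|u-u'|+|v-v'| .$$
The open ball of radius $r_1/4$ in the compact Hausdorff completion is thus a locally compact commutative local group.

By (A1) in the Appendix, a neighborhood of its identity is a neighborhood of the identity in a locally compact abelian group. That group has arbitrarily small compact subgroups with Lie quotient. Pull back a small ball of such a quotient. This gives a symmetric set $V$ of classes of $W(r_1)$, containing all classes with $|u|$ small, and an odd map $p$ from $V$ to the open unit ball $\mathbb B$ of some $\mathbb R^q$, $q\ge0$. They satisfy:

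- $p(u)\to0$ as $|u|\to0$;
- if $u,v\in V$ and $p(u)+p(v)\in\mathbb B$, then $u+v\in V$ and $p(u+v)=p(u)+p(v)$.

Suppose first that $V_0=p^{-1}(0)$ is trivial, so that $p$ is injective. Choose $r_2$ so that $p$ maps $W(2r_2)$ into $\frac12\mathbb B$. By Step 2, $p(W(r_2))$ lies in a finitely generated subgroup of $\mathbb R^q$, which is isomorphic to some $\mathbb Z^k$. Each of the nested sets $p(W(\varepsilon))$ is infinite, so one coordinate is unbounded on all of them. Take this coordinate as $\theta$.

Suppose now that $V_0$ is nontrivial. It is an ordered group whose intervals are finite, by (F) and Step 1. So it is infinite cyclic, with a positive generator $e$. Each $u\in V$ satisfies $0\preceq u-ne\prec e$ for some integer $n$. Since $p(u)=p(u-ne)$, fact (F) shows that $p(V)$ is finite. Hence all classes of some $W(r_2)$ lie in $V_0$. Take $\theta$ to be the isomorphism $V_0\to\mathbb Z$.

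*Step 5: the phase.* Choose $\delta\in(0,r_2)$ so that $d(x(s),x(s'))<\delta$ gives a map $b$ with $b(s)=s'$ and error at most $r_2/4$ on $[s,\infty)$. Put $n(s,s')=\theta(b)$. By Lemma 3.5(a), any map with $b(s)=s'$ and error less than $r_2$ gives the same value. The same lemma shows that $n$ is locally constant in $s'$, and that
$$n(s,s')+n(s',s'')=n(s,s'')$$
whenever the three terms are defined.

Cover $Y$ by finitely many balls $U_i\subset X$ of radius $\delta/4$, centered at points $x(s_i)$. Take a subordinate partition of unity $\rho_i$ on their union. The formulas
$$\vartheta=\sum_i\rho_i\,n(s_i,s_j)\pmod1\qquad\text{on }U_j$$
agree on overlaps. The function $F(t)=\sum_i\rho_i(x(t))\,n(s_i,t)$ is a continuous lift of $\vartheta(x(t))$.

Let $N_0$ bound all defined values $|n(s_i,s_j)|$. Then $|F(t)-n(s_j,t)|\le N_0$ when $x(t)\in U_j$. For $a\in W(\delta/4)$ and large $t$, the cocycle identity therefore gives
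$$|F(a(t))-F(t)-\theta(a)|\le3N_0 .$$
Choose $a$ with $|\theta(a)|\ge3N_0+1$. After inverting $a$ and changing the sign of $\theta$ if necessary, $a\succ\mathrm{id}$ and $F(a(t))\ge F(t)+1$ for large $t$.

Since $a$ has finite lag and $F$ is uniformly continuous, iteration gives $T$ with $F(t+T)-F(t)\ge1$ for all large $t$. Every tail of $x(\cdot)$ is dense in $Y$, so $\Delta_\vartheta(T,\cdot)\ge1$ on $Y$. Now apply (1). ∎

### B. Global Clocks and Incremental Stability

Shrink the domain $U$ of each local phase so that its derivative extends to a clock on $X$. The set $\{x:\omega(x)\subset U\}$ is open and saturated. By compactness and Lemma 3.6(a), we obtain:

- a finite cover of $X$ by saturated open sets $O_i=\{x:\omega(x)\subset U_i\}$, $1\le i\le m$;
- phases $\vartheta_i$ on $U_i$;
- clocks $c_i$ that equal $\dot\vartheta_i$ on $U_i$ and are synchronous on $O_i$.

The locally constant functions $\log\langle c_i:c_j\rangle$ on $O_i\cap O_j$ form a Čech cocycle. Denote its class by
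$$\kappa\in\check H^1(X;\mathbb R).$$
Any finite cover by saturated open sets with synchronous clocks gives the same class, since two such covers can be merged.

**Theorem 4.2.** *Under Assumption 3.2, there is a clock $c$ for which every point is Lyapunov stable for $\Phi^c$ if and only if $\kappa=0$.*

*Proof.* First cohomology of a cover injects into sheaf cohomology. So $\kappa=0$ exactly when there are locally constant $\mu_i:O_i\to(0,\infty)$ with
$$\mu_i\langle c_i:c_j\rangle=\mu_j . \tag{4}$$
If $c$ exists, Lemma 3.6 lets us take $\mu_i=\langle c:c_i\rangle$.

Conversely, assume (4). The limit sets form a compact metric space. Pulling back a partition of unity from it, we obtain $\rho_i$ that are supported in $O_i$ and constant along orbits. The $\mu_i$ are also constant along orbits. Define
$$c=\sum_i\rho_i\mu_ic_i . \tag{5}$$
Fix $x$. Near $x$, only indices with $x\in\operatorname{supp}\rho_i$ contribute, and their $\mu_i$ are constant. Fix one such index $j$. For a matching from $x$ to a nearby $y$,
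$$\begin{aligned}I_c(\tau(t),y)-I_c(t,x)={}&\sum_i\rho_i(y)\mu_i\big[I_{c_i}(\tau(t),y)-I_{c_i}(t,x)\big]\\&+\sum_i\big[\rho_i(y)-\rho_i(x)\big]\big[\mu_iI_{c_i}(t,x)-\mu_jI_{c_j}(t,x)\big].\end{aligned}$$
The first sum is uniformly small because the $c_i$ are synchronous. In the second sum, the last bracket is bounded in $t$ by (4) and Lemma 3.6(c), and the first bracket tends to zero as $y\to x$. Thus $c$ is synchronous at $x$, and Lemma 3.6(b) applies. ∎

In Example 2.2, the clock $\lambda^{-u}$ changes by the factor $\lambda$ around the base circle. There $\kappa$ is $\log\lambda$ times a generator, so no change of time gives incremental stability.

**Remark 4.3.** A continuous $\vartheta:X\to\mathbb R/\mathbb Z$ defines the cover
$$\tilde X=\{(x,u)\in X\times\mathbb R:\vartheta(x)=u \bmod 1\},$$
with the product metric. The semiflow lifts to $\tilde X$, and so do matchings with small error. If $\kappa$ pulls back to zero, then (4) is solvable on the preimages of the $O_i$. The estimate above involves only a neighborhood of one initial point. Hence (5) defines a continuous positive function on $\tilde X$ for which all points are Lyapunov stable after rescaling.

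**Corollary 4.4.** *Let Assumption 3.3 hold, and suppose the suspension has $\kappa=0$. This is the case if every solution jumps, or if $\check H^1(X;\mathbb R)=0$. Then there is a continuous $\nu:C_0\to(0,\infty)$ such that $(C_0,\nu f,D_0,g)$ is incrementally graphically stable in the sense of [1]. That is, for each $\varepsilon>0$, any two maximal solutions starting close enough have this property: each $(t,j)\in\operatorname{dom}\phi_1$ has a partner $(s,j)\in\operatorname{dom}\phi_2$ with $|t-s|\le\varepsilon$ and $|\phi_1(t,j)-\phi_2(s,j)|\le\varepsilon$.*

*Proof.* If every solution jumps, then $T_I$ is bounded. Applying (1) to the segment coordinate, extended by zero on $C_0$, gives a phase on all of $X$. Hence $\kappa=0$.

Let $c$ be given by Theorem 4.2. For $y\in C_0$ with $T_I(y)<\infty$, let $\ell(y)$ be the integral of $c$ over the next segment that the orbit of $y$ climbs. Take a continuous $\beta\ge0$ of integral one, supported in a compact subset of $(0,\min T_I\circ g)$. Put
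$$1/\nu=c+\ell\,\beta(T_I),\qquad w=\ell\int_{T_I}^\infty\beta ,$$
where the terms containing $\ell$ are zero when $T_I=\infty$. Both functions are continuous on $C_0$. Also $w=\ell$ on $D_0$ and $w=0$ on $g(D_0)$.

The ordinary time elapsed along a solution of the new system is therefore $I_c+w(\text{end})-w(\text{start})$. Since $c$ is synchronous, points matched in Assumption 3.3(3) occur at nearly equal new times. This proves the claim near each point of $C_0\setminus D_0$. Solutions starting near $z\in D_0$ jump after a short time and land near $g(z)\notin D_0$, so the claim holds near $z$ too. Compactness makes it uniform. ∎

### C. A Homological Condition

The next lemma is classical; we recall its proof.

**Lemma 4.5.** *Let $\Psi$ be a continuous semiflow on an ENR $Z$, with relatively compact orbits and all points Lyapunov stable. Then a compact connected metrizable abelian group $G$ acts faithfully on a retract $A\subset Z$, and $\Psi_s|_A=\gamma(s)$ for a dense one-parameter subgroup $\gamma$. Each $y\in A$ satisfies $\omega(y)=Gy$. The inclusion $A\to Z$ is an isomorphism in homology with any coefficients.*

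*Proof.* By the Ascoli theorem, the limit points of $\Psi_s$ as $s\to\infty$, in the compact-open topology, form a compact commutative semigroup $G$. Let $a,b\in G$. Choose $\Psi_{s_n}\to a$ and $\Psi_{u_n}\to b$ with $u_n-s_n\to\infty$. Any limit point $g$ of $\Psi_{u_n-s_n}$ solves $ag=b$. So $G$ is a group.

Its identity $e$ is a retraction onto $A=e(Z)$. Put $\gamma(s)=\Psi_se$ for $s\ge0$, and extend by inversion. This subgroup is dense, so $G$ is connected. On each compact set, $e$ is a uniform limit of maps $\Psi_s$. Since $Z$ is an ENR, $e$ is homotopic there to the identity. ∎

The group $G$ need not be a Lie group, and we will use it on a noncompact space with no control of its orbit types. The usual localization theorem is therefore unavailable. We adapt the argument of Berline and Vergne [18] and the minimal model of [19].

An *eigenfunction* is a nonzero continuous $z:A\to\mathbb C$ with $z(gy)=\psi(g)z(y)$ for a character $\psi\in\hat G$.

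**Lemma 4.6.** *Let a compact connected metrizable abelian group $G$ act on an ENR $A$, with $H=H^*(A;\mathbb C)$ finite-dimensional. To each homomorphism $\xi:\hat G\to(\mathbb C,+)$ one can assign a differential $\partial_\xi=\sum_{k\ge0}\partial^{(k)}_\xi$ on $H$ such that:*

*(a) $\partial_\xi^{(k)}$ lowers degree by $2k+1$ and is a homogeneous polynomial of degree $k+1$ in $\xi$.*

*(b) Suppose a locally finite family of eigenfunctions $z_j$, with characters $\psi_j$, satisfies $\xi(\psi_j)\neq0$ and $\inf_A\max_j|z_j|>0$. Suppose at most $m$ of them are nonzero at any point. Then $\partial_\xi$ is acyclic. In particular, $\chi(A)=0$.*

*Proof.* A finite set $z$ of eigenfunctions maps $A$ equivariantly to some $\mathbb C^N$, on which $G$ acts through a torus. For a compact invariant $K\subset A$, let $\Omega(K)$ be the direct limit of the algebras of invariant complex differential forms on invariant open neighborhoods of $z(K)$. The limit runs over all $z$ and all such neighborhoods.

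Eigenfunctions separate points, by Fourier expansion along orbits, so $K$ is the inverse limit of the sets $z(K)$. Invariant forms of a torus action compute de Rham cohomology. By continuity of Čech cohomology, $\Omega(K)$ computes $\check H^*(K;\mathbb C)$.

Exhaust $A$ by compact invariant sets $K_n\subset\operatorname{int}K_{n+1}$, and put
$$\Omega=\bigoplus_q\varprojlim_n\Omega^q(K_n).$$
The restriction maps are surjective, by invariant cutoff functions. Since $A$ is an ENR, the tower $\check H^*(K_n)$ interleaves with the singular cohomology of the open sets $\operatorname{int}K_n$, and its maps have finite rank. Thus $\varprojlim^1$ vanishes and $H^*(\Omega,\mathrm d)=H$.

Let $\theta_j$ be the arguments of the coordinates on $\mathbb C^N$. The complex vector field $\sum_j\xi(\psi_j)\,\partial/\partial\theta_j$ lies in the complexified Lie algebra of the acting torus, because $\xi$ respects all integer relations among the $\psi_j$. Contraction with it defines an odd derivation $\iota_\xi$ of $\Omega$, linear in $\xi$, with $\mathrm d\iota_\xi+\iota_\xi\mathrm d=0$. Hence $\mathrm d_\xi=\mathrm d-\iota_\xi$ squares to zero.

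Choose a linear deformation retraction $(\mathsf j,\mathsf p,\mathsf h)$ of $(\Omega,\mathrm d)$ onto $H$. The operator $\mathsf h\iota_\xi$ lowers degree by two, so (A2) applies. It shows that $(\Omega,\mathrm d_\xi)$ has the same homology as $H$ with the differential
$$\partial_\xi=-\sum_{k\ge0}\mathsf p\,\iota_\xi(\mathsf h\iota_\xi)^k\mathsf j .$$
This proves (a).

For (b), choose $\delta>0$ with $\max_j|z_j|\ge2\delta$ on $A$. Take a smooth $\beta$ that vanishes on $[0,\delta]$ and is positive beyond $\delta$. Set
$$\sigma_j=\frac{\beta(|z_j|)}{\sum_l\beta(|z_l|)},\qquad\alpha=\sum_j\frac{\sigma_j\,\mathrm d\theta_j}{\xi(\psi_j)} .$$
On each $K_n$ only finitely many terms occur, so $\alpha\in\Omega^1$. Clearly $\iota_\xi\alpha=1$. Near each point of $z(K_n)$, at most $m$ of the $\sigma_j$ are nonzero, so $(\mathrm d\alpha)^{m+1}=0$.

Now $\mathrm d_\xi\alpha=\mathrm d\alpha-1$ and $\mathrm d_\xi\mathrm d\alpha=0$. Hence
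$$\eta=-\alpha\sum_{k=0}^m(\mathrm d\alpha)^k\quad\text{satisfies}\quad\mathrm d_\xi\eta=1 .$$
Every $\mathrm d_\xi$-closed form $\zeta$ therefore equals $\mathrm d_\xi(\eta\zeta)$. Finally, an odd acyclic differential forces $\dim H^{\rm even}=\dim H^{\rm odd}$. ∎

## V. Existence and Robustness of Periodic Solutions

### A. Solid Tori and Related Regions

If $X$ is a compact connected ENR with $b_1(X)=1$, then $H^1(X;\mathbb Z)\cong\mathbb Z$. A circle-valued map representing a generator defines the *infinite cyclic cover* $\tilde X$, as in Remark 4.3.

**Theorem 5.1.** *Let Assumption 3.2 hold on a connected ENR $X$ with $b_1(X)=1$. Suppose that $H_*(\tilde X;\mathbb R)$ is finite-dimensional and $\chi(\tilde X)\ne0$. Then $X$ carries a global phase, and $\Phi$ has a periodic orbit. Moreover, every continuous semiflow on $X$ that is close enough to $\Phi$ on $[0,1]\times X$ has a periodic orbit, whether or not it is ZS.*

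*Proof.* Let $\vartheta$ represent a generator of $H^1(X;\mathbb Z)$. By (1), we may assume that it has a continuous derivative $c_0$, which is synchronous everywhere. The sign of $\langle c_0:c_i\rangle(x)$ is independent of $i$ and locally constant in $x$. So it is constant on $X$.

*Step 1: the sign is not zero.* Suppose it is. Then each $I_{c_0}(\cdot,x)$ is bounded, so all lifted orbits in $\tilde X$ are relatively compact. Since $b_1(X)=1$, the class $\kappa$ is a multiple of $[\vartheta]$ and pulls back to zero. Remark 4.3 gives functions $\mu_i$ and a clock (5) on $\tilde X$. Lemma 4.5, applied to $\Psi=\Phi^c$, gives $G$, $\gamma$ and $A$ with $\chi(A)=\chi(\tilde X)$.

We construct the eigenfunctions required by Lemma 4.6. Let $y\in A$ lie over $O_i$. Since $y\in\omega(y)$, its orbit closure lies over $U_i$. Let $w_i(s,y)$ be the increment of $\vartheta_i$ along $\Psi_{[0,s]}y$, minus $s/\mu_i(y)$.

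By (4), (5) and Lemma 3.6(c), $w_i(\cdot,y)$ is bounded. By Lyapunov stability, $w_i(s,\cdot)$ is equicontinuous in $y$, uniformly in $s$. Therefore
$$\bar w_i(y)=\limsup_{s\to\infty}w_i(s,y)$$
is continuous, and $\bar w_i(\Psi_sy)=\bar w_i(y)-w_i(s,y)$. Thus $\vartheta_i+\bar w_i$ advances at the constant rate $1/\mu_i$.

For each $i$ and each value $\mu$ of $\mu_i$, define
$$z_{i,\mu}=\rho_i\exp\big(2\pi\sqrt{-1}\,(\vartheta_i+\bar w_i)\big)\quad\text{where }\mu_i=\mu,$$
and $z_{i,\mu}=0$ elsewhere. Discard those that vanish identically. The remaining functions are continuous and form a locally finite family. At most $m$ are nonzero at any point, and their absolute values sum to one.

Each satisfies $z_{i,\mu}(\Psi_sy)=e^{2\pi\sqrt{-1}\,s/\mu}z_{i,\mu}(y)$. Since $\gamma$ is dense, each is an eigenfunction. Define $\xi_0:\hat G\to\mathbb R$ by
$$\psi(\gamma(s))=e^{\sqrt{-1}\,\xi_0(\psi)s}. \tag{6}$$
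Then $\xi_0$ takes the value $2\pi/\mu\ne0$ on the character of $z_{i,\mu}$. Lemma 4.6 gives $\chi(A)=0$, a contradiction.

*Step 2: the global phase.* After changing the sign of $\vartheta$, we have $\Delta_\vartheta(t,x)\to\infty$ for every $x$. By compactness, every orbit gains more than one turn within a uniformly bounded time. Concatenating such segments gives $T$ with
$$\Delta_\vartheta(T,\cdot)>0\quad\text{on }X. \tag{7}$$
Condition (7) persists for nearby semiflows, and the rest of the proof uses nothing else about the dynamics. By (1), we may replace $\vartheta$ by a global phase.

*Step 3: the periodic orbit.* This is Fuller's argument [9]. On $\tilde X$, the coordinate $u$ increases along orbits at a rate bounded below by a positive constant. Let $S(x,u)=(x,u-1)$, and let $Z=\{u<1\}$, which is an ENR. Define $R:Z\to Z$ by flowing to $\{u=1\}$ and then applying $S$.

The map $R$ is continuous, takes values in the compact set $\{u=0\}$, and is homotopic in $Z$ to $S|_Z$. Since $\tilde X=\bigcup_nS^{-n}Z$, the space $H_*(\tilde X)$ is the direct limit of $H_*(Z)$ under $R_*$. As $R_*$ has finite rank, the Lefschetz number of $R^n$ is
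$$\sum_q(-1)^q\operatorname{tr}\big(S_*^n\,|\,H_q(\tilde X;\mathbb R)\big).$$
If these numbers vanished for all $n\ge1$, the rational function $\prod_q\det(I-tS_*|H_q)^{(-1)^q}$ would be identically one. But $S_*$ is invertible, so this function has degree $\chi(\tilde X)\ne0$. By (A3), some $R^n$ has a fixed point. It projects to a periodic point of the semiflow. ∎

**Remark 5.2.** The topological hypothesis holds in the following cases.

- $X$ is homotopy equivalent to a circle, for example a solid torus. Then $\tilde X$ is contractible.
- $X=S^1\times N$, where $N$ is a compact connected ENR with $b_1(N)=0$ and $\chi(N)\neq0$.
- $X\subset\mathbb R^3$ is a compact region bounded by one smooth torus. Then $X$ is a knot exterior, and $\chi(\tilde X)$ is one minus the even degree of its Alexander polynomial.

Stability cannot be dropped, by [2]–[4]. The condition $\chi(\tilde X)\neq0$ cannot be dropped, by Example 2.2.

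**Corollary 5.3.** *Let Assumption 3.3 hold, and let the suspension satisfy the topological hypotheses of Theorem 5.1. Then the hybrid system has a solution with $\phi(t+T^*,j+J)=\phi(t,j)$ for some $T^*>0$ and $J\ge0$. If $J\ge1$, it generates a hybrid limit cycle with $J$ jumps per period.*

*Proof.* Apply Lemma 3.4 and Theorem 5.1. The period contains an interval of flow because $g(D_0)\cap D_0=\emptyset$. ∎

**Remark 5.4.** When all solutions keep jumping, the jumps already supply a phase and the proof reduces to Step 3. The new content of Theorem 5.1 is that a phase exists even when no guard provides one.

### B. Spheres

On a sphere of dimension at least two there is no global phase, so Step 3 is unavailable. Lemma 4.6 still applies. A *solenoid* is a one-dimensional compact connected metrizable abelian group other than the circle. The Hilbert–Smith statement $\mathrm{HS}(n)$ is recalled in (A5). It is a theorem for $n\le3$ and has been announced for all $n$. It is used only in parts (b) and (c) below.

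**Theorem 5.5.**

*(a) Let Assumption 3.2 hold on an ENR with the real homology of $S^{2k+1}$, $k\ge1$. Then some limit set is a periodic orbit or a solenoid.*

*(b) If, in addition, this space is a closed manifold and $\mathrm{HS}(2k+1)$ holds, then there are exactly $k+1$ or infinitely many periodic orbits.*

*(c) Let $X$ be a closed connected $n$-manifold with $b_1(X)=0$, and assume $\mathrm{HS}(n)$. Then $X$ carries a ZS semiflow with neither equilibria nor periodic orbits if and only if it admits a continuous $\mathbb T^2$-action with finite stabilizers.*

*Proof.* For each semiflow considered, $b_1=0$ gives $\kappa=0$. Theorem 4.2 and Lemma 4.5 provide $G$ acting on a compact retract $A$, without fixed points. The homomorphism $\xi_0$ in (6) is injective, since $\gamma$ is dense.

(a) Suppose every orbit $Gy$ has dimension at least two. Then two rationally independent characters are trivial on the stabilizer of $y$. Each defines a function on $Gy$. Extending it to $A$ and taking its Fourier component gives an eigenfunction that is nonzero at $y$.

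By compactness, we obtain finitely many pairs of eigenfunctions with independent characters $\psi_j,\psi_j'$, such that at each point both members of some pair are nonzero. Choose a homomorphism $\xi_1:\hat G\to\mathbb R$ with
$$\xi_0(\psi_j)\xi_1(\psi_j')\ne\xi_0(\psi_j')\xi_1(\psi_j)\quad\text{for all }j .$$
This only excludes finitely many proper subspaces.

For every $(a,b)\in\mathbb C^2\setminus\{0\}$, the homomorphism $a\xi_0+b\xi_1$ is nonzero on a member of each pair. By Lemma 4.6(b), $\partial_{a\xi_0+b\xi_1}$ is acyclic on $H=H^0\oplus H^{2k+1}$. Its only possible component maps $H^{2k+1}$ to $H^0$. By Lemma 4.6(a), this component is a homogeneous polynomial of degree $k+1$ in $(a,b)$. Such a polynomial has a nontrivial complex zero, a contradiction.

So some orbit $Gy$ is one-dimensional. It is a limit set, and it is a circle or a solenoid.

(b) The retract $A$ carries the mod 2 fundamental class, so $A=X$. By Hilbert–Smith, $G$ is a torus. The periodic orbits are its one-dimensional orbits, and their union is the disjoint union of the fixed sets of the subtori of corank one.

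Suppose there are finitely many periodic orbits. Each nonempty fixed set is then a finite union of circles and, by (A4), a cohomology sphere. So it is one circle. The formula in (A4) says that $2k+2$ is twice the number of these circles.

(c) Given an aperiodic ZS semiflow without equilibria, we again have $A=X$, and $G$ is a torus. All its orbits have dimension at least two. Take the pairs $\psi_j,\psi_j'$ from (a). Choose a rational two-plane in the Lie algebra of $G$ on which every pair is linearly independent. The corresponding two-torus has finite stabilizers.

Conversely, given such an action, take a dense one-parameter subgroup of $\mathbb T^2$. Its flow is Lyapunov stable at every point, and all its orbit closures are two-dimensional. ∎

## VI. Conclusion

In a compact solid torus without equilibria, Zhukovskii stability of all solutions is enough to produce a Poincaré section and a periodic solution, and existence survives small perturbations of the semiflow. On any compact region without equilibria, the gap between Zhukovskii stability and incremental stability after a change of time is measured by the single class $\kappa$.

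Two questions remain open here. We do not know whether the solenoid alternative in Theorem 5.5(a) can be removed for regions that are not closed manifolds. We also do not know the right form of Theorem 5.1 when $b_1\ge2$, where $\kappa$ can survive on an infinite cyclic cover.

## Appendix

**(A1)** [20, Thm. 1.1] Every locally compact local group has a restriction to a neighborhood of the identity that is also a restriction of a topological group. In the commutative case, the open subgroup generated by a small such neighborhood is locally compact and abelian. By Pontryagin's structure theory, every neighborhood of its identity contains a compact subgroup with Lie quotient.

**(A2)** *Perturbation lemma* [21]. Let $\mathsf j:H\to\Omega$ and $\mathsf p:\Omega\to H$ be chain maps, where $H$ has zero differential, $\mathsf p\mathsf j=1$ and $1-\mathsf j\mathsf p=\mathrm d\mathsf h+\mathsf h\mathrm d$. Let $P$ be odd, with $(\mathrm d+P)^2=0$ and $\mathsf hP$ locally nilpotent. Then $\sum_{k\ge0}(-1)^k\mathsf pP(\mathsf hP)^k\mathsf j$ is a differential on $H$ whose homology is that of $\mathrm d+P$.

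**(A3)** *Lefschetz theorem* [22]. A continuous self-map of an ENR with relatively compact image has finite rank on real homology. If its Lefschetz number is nonzero, it has a fixed point.

**(A4)** *Borel's formula* [23], [19]. Let a torus act continuously, without fixed points, on a closed manifold that is a real homology $n$-sphere. Each nonempty fixed set of a subtorus $K$ of corank one has the real Čech cohomology of a sphere of some dimension $n(K)$. Summing over these subtori, $n+1=\sum_K(n(K)+1)$.

**(A5)** $\mathrm{HS}(n)$ states that a compact metrizable group acting faithfully and continuously on a connected $n$-manifold without boundary is a Lie group. It is classical for $n\le2$ and due to Pardon [24] for $n=3$. The preprint [25], which we have not verified, proves it for every $n$ according to its authors.
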